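# Warm-starting Contextual Bandits: The Exact Price of Unknown Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandit learning that starts from a supervised sample whose costs may be misaligned with the bandit costs by an unknown amount. Zhang et al. (2019) gave an algorithm for this problem whose regret bound is at least of order $T^{2/3}$. We give an oracle-efficient algorithm that improves their bound at every level of misalignment and can be tuned to have $\sqrt T$ regret. We also determine the whole trade-off between exploiting a good warm start and surviving a bad one. Under a mild condition on the size of the policy class, every learner is matched by some tuning of our algorithm, up to a universal constant, at all levels of misalignment at once.

## 1 Introduction

A recommender is often trained on editors' annotations before it meets any user. After launch it receives only contextual bandit (CB) feedback, and its users may disagree with the editors. Exploration is the only way to discover the disagreement, but it is wasted if the editors were right. How much should the system explore, and where?

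Zhang et al. (2019) formalized this question through $(\alpha,\Delta)$-similarity. Here $\alpha$ measures the strength of the supervised signal and $\Delta$ its bias, and the learner knows neither. Their algorithm, ARRoW-CB, selects among several weightings of the two sources and explores $\epsilon$-greedily. They left open how to combine such weightings with better exploration, noting that corralling (Agarwal et al., 2017) is costly in the number of weightings.

We answer this question and show that the answer is optimal.

- Theorem 1 gives a high-probability regret bound for an oracle-efficient algorithm in which each weighting has its own exploration budget. The number of weightings enters only through a logarithm.
- Theorem 2 shows that these bounds describe all achievable worst-case regret, as a function of $(\alpha,\Delta)$, up to a universal constant. In particular, adapting to $\alpha$ is free, while adapting to $\Delta$ has a price that we compute.
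- Theorem 3 treats the case where the supervised costs are the ground truth. It avoids sample splitting, which Zhang et al. also left open.

**Relation to prior work.** Lattimore (2015) found the price of favoring one arm of a multi-armed bandit, and Cutkosky et al. (2022) studied the analogous question for linear bandits. Biased offline data have been studied for multi-armed bandits (Cheung and Lyu, 2024) and linear models (Zhang et al., 2025; Han et al., 2026). These results do not cover general policy classes.

The closest work is by Marinov and Zimmert (2021), on model selection between nested policy classes. Their upper bound implies the zero-weight case of Theorem 1, in expectation and with an algorithm that enumerates the policies. Positive weights improve on it by polynomial factors (§3.1). Their matching lower bound for i.i.d. data has no dependence on the number of actions. It also applies only to *proper* learners, which choose a policy before seeing the context. For other learners they obtain an impossibility result only at particular parameter values. Our lower bound has neither restriction.

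We use several known tools. The exploration distribution and its coordinate-descent solver adapt those of Agarwal et al. (2014), and the sparsification argument comes from Dudík et al. (2011). The cost estimator uses implicit exploration (Kocák et al., 2014; Neu, 2015). Pessimistic estimates that an oracle can optimize appear in Wang et al. (2023). Our hard instances are variants of those of Marinov and Zimmert (2021) and Ito (2024), and Ito also uses a second-moment bound on a mixture of alternatives.

## 2 Notation and Problem Specification

There are $K\ge2$ actions and a class $\Pi$ of at most $N$ policies $\pi:\mathcal X\to[K]$, where $N\ge 2$. Two distributions $D^s,D^b$ over $(x,c)\in\mathcal X\times[0,1]^K$ have the same marginal on $x$.

**Warm-start:** The learner sees $n$ independent examples $(x,c)$ from $D^s$.

**Interaction:** In each round $t\le T$, a fresh pair $(x_t,c_t)$ is drawn from $D^b$. The learner sees $x_t$, picks $a_t$, and sees only $c_t(a_t)$.

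Let $L(\pi)=\mathbb E_{D^b}c(\pi(x))$ and $L^s(\pi)=\mathbb E_{D^s}c(\pi(x))$. Let $\pi^*$ minimize $L$ over $\Pi$, and put $R(\pi)=L(\pi)-L(\pi^*)$. With $\mathcal F_{t-1}$ denoting the history before round $t$, the average regret is
$$\mathrm{Reg}=\frac1T\sum_{t=1}^T\mathbb E[c_t(a_t)\mid\mathcal F_{t-1}]-L(\pi^*).$$
Zhang et al. measure regret on the realized contexts. By the Hoeffding and Azuma inequalities, their average regret is at most $\mathrm{Reg}+O(\sqrt{\ln(N/\delta)/T})$ with probability $1-\delta$. Their bounds already contain this term, so the comparisons below hold for either definition.

**Definition 1** (Zhang et al., 2019). For $\alpha,\Delta\ge0$, $D^s$ is $(\alpha,\Delta)$-similar to $D^b$ if
$$L^s(\pi)-L^s(\pi^*)\ge\alpha R(\pi)-\Delta\qquad\text{for all }\pi\in\Pi.$$

For a confidence level $\delta\in(0,1)$ and a number $J$ of weightings, write
$$d=\Big\lceil\ln\frac{5NJ\log_2(2T)}{\delta}\Big\rceil,\qquad s=\sqrt{\frac{2d}{n}},\qquad b=\sqrt{\frac{Kd}{T}},\qquad u=\Delta+s.$$
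Thus $s$ is the statistical error of the supervised sample and $b$ is the rate of bandit learning alone. We read $u/0$ as $\infty$.

Let $\hat\pi$ minimize the empirical supervised cost $\hat L^s$, and let $S(\pi)=\hat L^s(\pi)-\hat L^s(\hat\pi)\ge0$. For a nonnegative measure $Q$ on $\Pi$, put $Q(a|x)=\sum_{\pi:\pi(x)=a}Q(\pi)$. An *oracle call* minimizes $\sum_l y_l(\pi(x_l))$ over $\Pi$, for given contexts $x_l$ and vectors $y_l\in\mathbb R^K$.

### 2.1 Limits of Existing Guarantees

By Proposition 3 of Zhang et al. (2019), the bound in their Theorem 1, with exploration probability $\epsilon$, is at least a constant times
$$\epsilon+\sqrt{\frac{K}{T\epsilon}}+\ln T\cdot\min\Big\{\frac u\alpha,\ \frac{b}{\sqrt\epsilon}\Big\},\tag{1}$$
where we take $J=1$ in $d$. This is never below $(K/T)^{1/3}$, even with unlimited unbiased supervision.

Applying Marinov and Zimmert (2021) to the classes $\{\hat\pi\}\subseteq\Pi$ does better. For $T^{-1/2}\le\epsilon\le b$ it gives, in expectation and up to logarithms,
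$$\min\Big\{\frac u\alpha+\epsilon,\ \frac{b^2}{\epsilon}\Big\}.\tag{2}$$
This approach uses the sample only through $\hat\pi$. It discards what the sample says about which *other* policies are cheap to try.

## 3 Contextual Bandit Ground Truth Setting

### 3.1 Algorithm

**Intuition.** If the warm start is good, policies with small $S(\pi)$ cost little to play, so we can afford to evaluate them accurately. Policies with large $S(\pi)$ should get only a coarse check. We express this through a list $\Lambda=\{(\lambda_j,\epsilon_j)\}_{j=1}^J$ with $\lambda_j\ge0$ and $0<\epsilon_j\le b$. Pair $j$ spends a budget $\epsilon_j$ to learn the weighted cost $L+\lambda_jS$ to accuracy $b^2/\epsilon_j$.

One exploration distribution serves all pairs, so we pay for the most expensive pair and not for their sum. We never explore uniformly over actions, since that would be costly even with a good warm start.

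Epoch $e=0,1,\dots$ has length $\tau_e=Kd\,4^e$. Define
$$\kappa_j=\lceil b/\epsilon_j\rceil,\qquad h_{e,j}=\kappa_j2^{-e},\qquad m_{e,j}=K\kappa_j2^{e}.$$

**Algorithm 1.** Let $P_0$ be the point mass on $\hat\pi$, and let $g_{0,j}\equiv2h_{0,j}$. For $e=0,1,\dots$, until $T$ rounds have been played:

1. For $\tau_e$ rounds, play $a_t\sim P_e(\cdot|x_t)$.
2. Summing over these rounds, define for each $j$ and $\pi$
$$\underline L_{e,j}(\pi)=\frac1{\tau_e}\sum_t\frac{c_t(a_t)\,I(a_t=\pi(x_t))}{P_e(a_t|x_t)+1/m_{e,j}}-h_{e,j},\qquad \overline L_{e,j}(\pi)=\underline L_{e,j}(\pi)+16\,g_{e,j}(\pi).$$
Let $v_e=\min_{\pi,j}\overline L_{e,j}(\pi)$, attained at the policy $\tilde\pi_e$.
3. Set the default policy $\bar\pi_{e+1}=\tilde\pi_e$ if $v_e\le\max_j\underline L_{e,j}(\hat\pi)$, and $\bar\pi_{e+1}=\hat\pi$ otherwise.
4. Define
$$g_{e+1,j}(\pi)=2h_{e+1,j}+\frac{\overline L_{e,j}(\pi)-v_e+\lambda_jS(\pi)}{64},\qquad \phi_{e+1}(\pi)=\min_j m_{e+1,j}\,g_{e+1,j}(\pi).$$
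5. Let $M=\max_jm_{e+1,j}$, and let $\hat{\mathbb E}$ average over the contexts of epoch $e$. Using Lemma 2, find a nonnegative measure $Q_{e+1}$ on $\Pi$ with
$$\sum_\pi Q_{e+1}(\pi)\phi_{e+1}(\pi)\le2K,\qquad \hat{\mathbb E}\,\frac{M}{1+MQ_{e+1}(\pi(x)|x)}\le\phi_{e+1}(\pi)\quad\text{for all }\pi.\tag{3}$$
6. Let $P_{e+1}$ be $Q_{e+1}$ with the remaining probability placed on $\bar\pi_{e+1}$.

We always have $g_{e,j}\ge2h_{e,j}$, so $\phi_e\ge2K$ and $Q_e$ has total mass at most one. Appendix A proves the following guarantee.

**Theorem 1.** Suppose $D^s$ is $(\alpha,\Delta)$-similar to $D^b$. With probability at least $1-\delta$, Algorithm 1 has $\mathrm{Reg}\le C\,\Phi_\Lambda(\alpha,\Delta)$, where $C$ is a universal constant and
$$\Phi_\Lambda(\alpha,\Delta)=\min\Big\{1,\quad \frac u\alpha+\max_j\frac{\epsilon_j}{1+\lambda_j\alpha},\quad \min_j\Big(\lambda_ju+\frac{b^2}{\epsilon_j}\Big)\Big\}.$$
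The algorithm makes $\tilde O(1+JK/\min_j\epsilon_j)$ oracle calls in total.

The second entry is the error of the supervised policy plus the cost of exploring, and the weights discount that cost. The third entry does not involve $\alpha$. It is the protection that exploration buys when the warm start is poor.

**Comparison with ARRoW-CB:** Taking the single pair $(0,\min\{\epsilon,b\})$ in Theorem 1 gives the following.

**Corollary 1.** For any $\epsilon>0$, this choice gives, with probability at least $1-\delta$,
$$\mathrm{Reg}=O\big(\epsilon+\min\{1,\ u/\alpha,\ b^2/\epsilon\}\big).$$

Since $\min\{1,b^2/\epsilon\}\le b/\sqrt\epsilon$, this is at most a constant times (1) for all parameter values. The term $\sqrt{K/(T\epsilon)}$ and the factor $\ln T$ are gone, and the term $b/\sqrt\epsilon$ is squared. With $\epsilon=b$, the cumulative regret is $O(\sqrt{KTd})$ under arbitrary bias.

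**Known bias:** The pair $(b/u,b)$ gives $O(\min\{u/\alpha,b\})$ without knowledge of $\alpha$. This is optimal by Theorem 2(a) below.

**Identical distributions and unknown bias:** Suppose $s\le b$, that is, $T\le Kn/2$. An unbiased sample then beats bandit learning alone, and we would like regret $O(s)$ when $D^s=D^b$. A geometric list achieves this with no tuning. Its length does not depend on $d$, because $b/s=\sqrt{Kn/(2T)}$.

**Corollary 2.** Suppose $s\le b$ and $\alpha\le1$. Let $\Lambda$ consist of the pairs $(2^i-1,\,2^is)$ for integers $0\le i\le\log_2(b/s)$. With probability at least $1-\delta$,
$$\mathrm{Reg}=O\Big(\min\Big\{1,\ \frac{\Delta+s}{\alpha},\ b\sqrt{1+\frac\Delta s},\ \frac{b^2}{s}\Big\}\Big).$$

*Proof.* Since $1+(2^i-1)\alpha\ge2^i\alpha$, the second entry of $\Phi_\Lambda$ is at most $2u/\alpha$. The pair $i=0$ bounds the third entry by $b^2/s$. Put $y=b/\sqrt{us}\le b/s$. If $y<1$, then $b^2/s<b\sqrt{u/s}$. Otherwise, the pair with $2^i\le y<2^{i+1}$ bounds the third entry by $3b\sqrt{u/s}$. ∎

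This is polynomially better than model selection. To guarantee $O(s)$ on identical sources, (2) needs $\epsilon=O(s)$ when $s\ll b$. Now take $b^2\le s$, $\Delta=0$ and $\alpha=s^2/b^2$, which corresponds to heavy uniform label noise. Then (2) is of order $b^2/s$, whereas Corollary 2 gives $O(b)$. The gain is a factor of order $\sqrt{Kn/T}$.

### 3.2 Optimality

Fix $K,n,T$ and $\Pi$. The *profile* $r(\alpha,\Delta)$ of a learner is the smallest $r$ such that $\mathbb P(\mathrm{Reg}\le r)\ge0.9$ on every $(\alpha,\Delta)$-similar pair. The learner may be randomized, improper and computationally unbounded. Put
$$s_0=\sqrt{\ln N/n},\qquad b_0=\sqrt{K\ln N/T},\qquad u_0=\Delta+s_0 .$$

**Theorem 2.** Suppose $n\ge\ln N$, $T\ge K\ln N$ and $N\ge(4K\ln(3T))^2$. There is a class of at most $N$ policies on which the profile $r$ of every learner has the following properties. Here $C$ is a universal constant, and the inequalities hold for all $\alpha\ge0$ and $\Delta\in[0,1]$ simultaneously.

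(a) $C\,r(\alpha,\Delta)\ge\min\{1,\ u_0/\alpha,\ b_0\}$.

(b) There is a single list $\Lambda$ of $O(\log T)$ pairs such that, with $\delta=0.1$,
$$\Phi_\Lambda(\alpha,\Delta)\le C\,r(\alpha,\Delta).$$

(c) Let $A\ge1$. If $\mathbb P(\mathrm{Reg}\le As_0)\ge0.9$ whenever $D^s=D^b$, then
$$CA\,r(\alpha,\Delta)\ge\min\Big\{1,\ \frac{u_0}\alpha,\ b_0\sqrt{\frac{u_0}{s_0}},\ \frac{b_0^2}{s_0}\Big\}.$$

The proof is in Appendix B. By Theorem 1 and part (b), any guarantee in terms of $(\alpha,\Delta)$ that a learner offers for all classes of size $N$ is also offered by Algorithm 1, up to a constant. Part (c) shows that each term in Corollary 2 is necessary. The two bounds match up to a constant when $\ln\ln n=O(\ln N)$, since then $d=O(\ln N)$.

**Learning with no warm start:** The same construction settles the i.i.d. trade-off of Marinov and Zimmert (2021) between one policy and a class containing it, for all learners.

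**Corollary 3.** Assume the conditions on $T$ and $N$ in Theorem 2, and let $0<B\le10^{-6}\sqrt{KT\ln N}$. The class in that theorem contains a policy $\pi_0$ with the following property. If a learner's expected cumulative regret to $\pi_0$ is at most $B$ on every i.i.d. instance, then its expected cumulative regret to $\Pi$ is $\Omega(\min\{T,\ KT\ln N/B\})$ on some i.i.d. instance.

Likewise, part (a) with $\alpha=0$ gives cumulative regret $\Omega(\sqrt{KT\ln N})$ on i.i.d. instances. Chase et al. (2025) proved $\Omega(\sqrt{KT\ln(N/K)})$ with an adaptive adversary and conjectured that an oblivious one suffices. This confirms the conjecture in our range of $N$.

## 4 Supervised Ground Truth Setting

We now judge the learner by the supervised costs. Let $\pi^s$ minimize $L^s$ and put $R^s(\pi)=L^s(\pi)-L^s(\pi^s)$. Let $\mathrm{Reg}^s$ be the average over rounds of $R^s$ for the randomized policies played. Similarity now runs in the other direction:
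$$L(\pi)-L(\pi^s)\ge\alpha R^s(\pi)-\Delta\qquad\text{for all }\pi\in\Pi.$$

**Algorithm 2.** Run Algorithm 1 with the single pair $(b/s,b)$ and a different step 3: set $\bar\pi_{e+1}=\tilde\pi_e$ if $S(\tilde\pi_e)\le2s$, and $\bar\pi_{e+1}=\hat\pi$ otherwise.

Screening a candidate on the ground-truth sample follows an idea from transfer learning (Hanneke and Kpotufe, 2019).

**Theorem 3.** Suppose $D^b$ is $(\alpha,\Delta)$-similar to $D^s$. With probability at least $1-\delta$, Algorithm 2 has
$$\mathrm{Reg}^s=O\Big(\min\Big\{s,\ \frac{\Delta+b}{\alpha}\Big\}\Big).$$

The proof is in Appendix C. For comparison, the bound in Theorem 2 of Zhang et al. (2019) is at least of order
$$\epsilon+\sqrt{\frac{\log T}{n}}+\min\Big\{s\sqrt{\log T},\ \frac{\Delta+b/\sqrt\epsilon}{\alpha}\Big\}.$$
Theorem 3 has no exploration term, no validation term and no loss from splitting the sample.

## 5 Discussion and Future Work

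A supervised sample supplies a starting policy, and it also shows where exploration is cheap. Using both is enough to reach every achievable worst-case trade-off.

Several questions remain. The lower bound does not cover classes smaller than $(4K\ln(3T))^2$, and it concerns the worst class of a given size, so structured classes may allow better trade-offs. Our algorithms use the horizon $T$. Finally, we have not optimized constants or run experiments, so we make no claim about practical performance relative to ARRoW-CB.

## A Proof of Theorem 1

Extend $R$, $R^s$ and $S$ linearly to distributions over $\Pi$. If $e(t)$ is the epoch containing round $t$, then $\mathrm{Reg}=\frac1T\sum_tR(P_{e(t)})$. Since $t\le\frac43\tau_{e(t)}$,
$$\frac1T\sum_{t=1}^T2^{-e(t)}\le\frac1T\sum_{t=1}^T\sqrt{\frac{4Kd}{3t}}\le3b.\tag{4}$$

We work on the event of Lemma 1 below. On it, $|\hat L^s-L^s|\le s/2$ on $\Pi$, and for all completed epochs $e$ and all $j,\pi$,
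$$\underline L_{e,j}(\pi)\le L(\pi)\le\overline L_{e,j}(\pi),\qquad 16g_{e,j}(\pi)\le64h_{e,j}+\tfrac13\big(R(\pi)+\lambda_jS(\pi)\big).\tag{5}$$

We record three consequences that do not use similarity. Fix $e\ge1$ and put $z=v_{e-1}-L(\pi^*)$. For every $\pi$ and $j$ we have $L(\tilde\pi_{e-1})\le v_{e-1}\le L(\pi)+16g_{e-1,j}(\pi)$. Hence
$$R(\tilde\pi_{e-1})\le z\le128h_{e,j}+\tfrac43R(\pi)+\tfrac13\lambda_jS(\pi).\tag{6}$$
The definition of $g_{e,j}$ and the inequality $L\le\overline L_{e-1,j}$ give
$$R(\pi)+\lambda_jS(\pi)\le64g_{e,j}(\pi)+z-128h_{e,j}.\tag{7}$$
Let $j(\pi)$ attain the minimum defining $\phi_e(\pi)$. For any numbers $\psi_j\ge0$, the first constraint in (3) gives
$$\sum_\pi Q_e(\pi)\,\psi_{j(\pi)}\,64g_{e,j(\pi)}(\pi)\le128K\max_j\frac{\psi_j}{m_{e,j}}=128\cdot2^{-e}\max_j\frac{\psi_j}{\kappa_j}.\tag{8}$$

*Proof of Theorem 1.* Clearly $\mathrm{Reg}\le1$. Similarity gives $S(\pi)-S(\pi^*)\ge\alpha R(\pi)-u$ for all $\pi$. As $S\ge0$ and $S(\hat\pi)=0$, it follows that
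$$S(\pi^*)\le u,\qquad \alpha R(\pi)\le S(\pi)+u,\qquad R(\hat\pi)\le u/\alpha.\tag{9}$$
Applying (6) at $\pi^*$ then gives, for $e\ge1$,
$$z\le128h_{e,j}+\lambda_ju/3\qquad\text{for every }j.\tag{10}$$

*The second entry of $\Phi_\Lambda$.* We may assume $\alpha>0$. Put $X=\max_j\epsilon_j/(1+\lambda_j\alpha)$. By (9), (7) and (10),
$$(1+\lambda_j\alpha)R(\pi)\le R(\pi)+\lambda_jS(\pi)+\lambda_ju\le64g_{e,j}(\pi)+\tfrac43\lambda_ju .$$
Therefore
$$R(\pi)\le\frac{64g_{e,j}(\pi)}{1+\lambda_j\alpha}+\frac{4u}{3\alpha}\qquad\text{for all }\pi,j.$$
If the test in step 3 passes, then $L(\tilde\pi_{e-1})\le v_{e-1}\le L(\hat\pi)$. So in either case $R(\bar\pi_e)\le R(\hat\pi)\le u/\alpha$. Now apply (8) with $\psi_j=1/(1+\lambda_j\alpha)$, and use $1/\kappa_j\le\epsilon_j/b$:
$$R(P_e)\le\frac{4u}{3\alpha}+128\cdot2^{-e}\frac Xb .$$
This also holds for $e=0$ by (9). By (4), $\mathrm{Reg}\le4u/(3\alpha)+384X$.

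*The third entry.* Fix $j$ and put $H=h_{e,j}+\lambda_ju$. For $e\ge1$, (10) gives $z\le128H$. If the test in step 3 passes, then $R(\bar\pi_e)\le z$. If it fails, then $\underline L_{e-1,j}(\hat\pi)<v_{e-1}$, and (5) gives
$$R(\hat\pi)\le z+128h_{e,j}+\tfrac13R(\hat\pi).$$
In both cases $R(\bar\pi_e)\le384H$.

By (7), every $\pi$ has $R(\pi)\le64g_{e,j(\pi)}(\pi)+128H$. So (8) with $\psi\equiv1$ gives
$$R(P_e)\le128\cdot2^{-e}+384H\le512H.$$
For $e=0$ the bound $R(P_0)\le512H$ holds because $H\ge1$. By (4) and $\kappa_j\le2b/\epsilon_j$, we get $\mathrm{Reg}\le512(\lambda_ju+6b^2/\epsilon_j)$.

*Oracle calls.* By induction on $e$, each $g_{e,j}$ and $\overline L_{e,j}$ has the form $\text{const}+\sum_ly_l(\pi(x_l))$, with the sum over observed contexts. So does the left side of the second constraint in (3). Hence $J$ calls compute $v_e$, and $J$ calls find a violated constraint or certify that there is none.

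Epoch $e\ge1$ is reached only if $\tau_{e-1}<T$, that is, $2^e<2/b$. So $M\le4K/\min_j\epsilon_j$ throughout. Since $M$ doubles in each epoch, Lemma 2 gives the stated total. ∎

**Lemma 1.** Let the default policies be chosen by any rule that depends only on past data. With probability at least $1-\delta$, we have $|\hat L^s-L^s|\le s/2$ on $\Pi$, and (5) holds for all completed epochs and all $j,\pi$.

*Proof.* By Hoeffding's inequality, the first claim fails with probability at most $2N\exp(-d)$. Fix $e$ and $j$, and abbreviate $m=m_{e,j}$, $h=h_{e,j}$ and $g=g_{e,j}$. Note that $md/\tau_e=h$. Define
$$U(P,\pi)=\mathbb E_x\frac1{1+mP(\pi(x)|x)} .$$

*Estimation error.* Condition on the history before epoch $e$ and fix $\pi$. Write $p=P_e(\pi(x)|x)$ and $U=U(P_e,\pi)$. The quantity $\underline L_{e,j}(\pi)+h$ is $m/\tau_e$ times a sum of $\tau_e$ independent copies of
$$Y=\frac{c(a)\,I(a=\pi(x))}{1+mp}\in[0,1].$$
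Direct calculation gives
$$m\,\mathbb EY\ge L(\pi)-U,\qquad m\,\mathbb EY^2\le U,\qquad m\,\mathbb E(Y+Y^2)\le\mathbb E\Big[c(\pi(x))\frac{mp(2+mp)}{(1+mp)^2}\Big]\le L(\pi).$$
Apply Chernoff's method with $\exp(y)\le1+y+y^2$ and $\exp(-y)\le1-y+y^2/2$ on $[0,1]$. Except with probability $2N\exp(-d)$, all $\pi$ satisfy
$$L(\pi)-\tfrac32U(P_e,\pi)-2h\le\underline L_{e,j}(\pi)\le L(\pi).\tag{11}$$

*Coverage.* Let $e\ge1$, and let $\hat U$ be the empirical version of $U$ on the contexts of epoch $e-1$. For a tuple $(\pi,\pi_1,\dots,\pi_m)\in\Pi^{m+1}$, put
$$f(x)=\frac1{1+\sum_{l=1}^mI(\pi_l(x)=\pi(x))}.$$
Apply Chernoff's method with $\exp(-f)\le1-f/2$, and take a union bound over tuples. Except with probability $(N\exp(-d))^{m+1}\le N\exp(-d)$, all tuples satisfy
$$\mathbb Ef\le2\hat{\mathbb E}f+\frac{2(m+1)d}{\tau_{e-1}}\le2\hat{\mathbb E}f+12h.$$
If $Z$ is binomial with parameters $m$ and $p$, then
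$$\frac1{1+mp}\le\mathbb E\frac1{1+Z}\le\min\Big\{1,\frac1{mp}\Big\}\le\frac2{1+mp}.$$
The first step is Jensen's inequality, and the second uses $\mathbb E\frac1{1+Z}=\frac{1-(1-p)^{m+1}}{(m+1)p}$ for $p>0$. Averaging over $\pi_1,\dots,\pi_m$ drawn independently from $P$ gives $U(P,\pi)\le4\hat U(P,\pi)+12h$. This holds for all $P$ and $\pi$ at once, so it applies to $P_e$.

We have $P_e\ge Q_e$ and $m\le M$, and $m/(1+mq)$ increases with $m$. So (3) gives $\hat U(P_e,\pi)\le\phi_e(\pi)/m\le g(\pi)$. As $g\ge2h$, we obtain $U(P_e,\pi)\le10g(\pi)$. This is also true for $e=0$, where $U\le1\le g$. Thus $\frac32U+2h\le16g$, and (11) yields the first part of (5).

*Widths.* The second part of (5) is clear for $e=0$. If it holds at $e$, then $v_e\ge L(\pi^*)$ and $\overline L_{e,j}\le L+16g_{e,j}$ give
$$16g_{e+1,j}\le32h_{e+1,j}+\tfrac14\big(R+\lambda_jS+16g_{e,j}\big)\le64h_{e+1,j}+\tfrac13(R+\lambda_jS).$$

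There are at most $\log_2(2T)$ epochs. So the total failure probability is at most $(2+3J\log_2(2T))N\exp(-d)\le\delta$. ∎

**Lemma 2.** Let $\phi\ge2K$ on $\Pi$. Start from $Q=0$ and repeat the following step while some $\pi$ violates the second constraint in (3): add $1/(2M)$ to $Q(\pi)$, and then, if $\sum Q\phi>2K$, rescale $Q$ so that $\sum Q\phi=2K$. This procedure finds a solution of (3) within $4M\ln(1+M)$ steps.

*Proof.* Consider the potential
$$\Psi(Q)=\tfrac12\sum_\pi Q(\pi)\phi(\pi)-\hat{\mathbb E}\sum_a\ln\big(1+MQ(a|x)\big).$$
Let $V>\phi(\pi)$ be the left side of the violated constraint. Since $\ln(1+y)\ge3y/4$ on $[0,\frac12]$, the addition changes $\Psi$ by at most
$$\frac{\phi(\pi)}{4M}-\frac{3V}{8M}\le-\frac{\phi(\pi)}{8M}\le-\frac K{4M}.$$
Rescaling does not increase $\Psi$, because $\frac{\partial}{\partial\beta}\Psi(\beta Q)\ge\frac12\sum Q\phi-K/\beta\ge0$ for $\beta\ge2K/\sum Q\phi$. After each step, $Q$ satisfies the first constraint and so has mass at most one. Hence $\Psi(Q)\ge-K\ln(1+M)$, while $\Psi(0)=0$. ∎

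## B Proof of Theorem 2 and Corollary 3

Let $k=\lfloor N/K\rfloor$, and let $x$ be uniform on $\{-1,1\}^k$. The policy $\pi_0$ always plays action $K$. For $a<K$ and $i\le k$, the policy $\pi_{a,i}$ plays $a$ if $x_i=1$ and plays $K$ otherwise. These $1+(K-1)k\le N$ policies form $\Pi$.

Under the distribution $D(\gamma)$, action $K$ costs $\frac12$, and the other costs are independent Bernoulli variables with mean $\frac12+\gamma$. The distribution $D_{a,i}(\gamma,\theta)$ is the same, except that action $a$ has conditional mean $\frac12+\gamma-\theta x_i$.

Take $\alpha_0,\alpha\ge0$, $\Delta\in[0,1]$, and numbers $\gamma,\theta$ with
$$0<2\gamma\le\theta\le\tfrac1{10},\qquad\max\{\alpha\theta,\ \alpha_0\gamma\}\le u_0/10.\tag{12}$$
Put $\gamma'=\alpha_0\gamma$ and $\theta'=s_0/5$. Both are at most $\frac15$. We use two kinds of pairs $(D^s,D^b)$.

- The *null pair* is $(D(\gamma'),D(\gamma))$. Here $\pi^*=\pi_0$, and every other policy has supervised excess cost $\gamma'/2$ and bandit excess cost $\gamma/2$. So the pair is $(\alpha_0,0)$-similar.
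- The *planted pairs* are $(D_{a,i}(\gamma',\theta'),D_{a,i}(\gamma,\theta))$. Here $\pi^*=\pi_{a,i}$. Every other policy has $R(\pi)\le\theta/2$ and $L^s(\pi)-L^s(\pi^*)\ge(\theta'-\gamma')/2$. As $\gamma'+\alpha\theta\le u_0/5\le\theta'+2\Delta$, these pairs are $(\alpha,\Delta)$-similar.

In all of these pairs $\pi^*$ picks a best action in every context, so $\mathrm{Reg}\ge0$ for any learner. Put $C_0=5000$, $C_1=20C_0$ and $\omega=\min\{1,b_0^2/\theta^2\}$. Lemma 3 below implies that, under (12),
$$r(\alpha_0,0)>\gamma\omega/C_0\qquad\text{or}\qquad r(\alpha,\Delta)\ge\theta/8.\tag{13}$$
We also use $r(\alpha,0)\le r(\alpha,\Delta)$, which holds by definition.

*Proof of Theorem 2(a).* Take $\theta=\frac1{10}\min\{1,u_0/\alpha,b_0\}$, $\gamma=\theta/2$ and $\alpha_0=\alpha$. Then $\omega=1$, and (13) gives
$$C_1\,r(\alpha,\Delta)\ge\min\{1,u_0/\alpha,b_0\}.\tag{14}$$

*Proof of Theorem 2(b).* We read the list $\Lambda$ off the profile. For each integer $l\ge0$ with $\eta_l:=2^lb_0\le1$, let $\mathcal A_l$ be the set of points $(\alpha,\Delta)$, with $\Delta\in[0,1]$, such that
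$$\alpha\eta_l\le\Delta+s_0\qquad\text{and}\qquad r(\alpha,\Delta)<\eta_l/80 .$$
If $\mathcal A_l$ is nonempty, choose a point in it at which $\Delta+s_0$ is at least half its supremum over $\mathcal A_l$. Call this value $\bar u_l$, and include in $\Lambda$ the pair
$$\lambda_l=\eta_l/\bar u_l,\qquad \epsilon_l=b_0^2/\eta_l .$$
Also include $(b_0/s_0,b_0)$, so that $\Lambda$ is nonempty.

Then $J\le2+\frac12\log_2T$, and the assumption on $N$ gives $\ln N\le d\le3\ln N$. So all budgets are at most $b$, and it suffices to bound $\Phi_\Lambda$ with $u_0,b_0$ in place of $u,b$.

First we bound the cost of exploring. Fix any $\alpha_0\ge0$. Apply (13) at the chosen point of $\mathcal A_l$, with
$$\theta=\frac{\eta_l}{10},\qquad\gamma=\frac{\eta_l}{20(1+\lambda_l\alpha_0)}.$$
Condition (12) holds because $\alpha\theta\le\bar u_l/10$ and $\alpha_0\gamma\le\bar u_l/20$. The second alternative in (13) fails by the definition of $\mathcal A_l$. Since $\omega\ge b_0^2/\eta_l^2$, the first alternative gives
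$$\frac{\epsilon_l}{1+\lambda_l\alpha_0}\le C_1\,r(\alpha_0,0).\tag{15}$$
For the extra pair, the left side is at most $\min\{b_0,s_0/\alpha_0\}$, so (15) follows from (14) and $b_0\le1$.

Now fix any $(\alpha,\Delta)$, and put $\rho=C_1r(\alpha,\Delta)$ and $q=\min\{1,u_0/\alpha\}$. If $q\le2\rho$, then (15) with $\alpha_0=\alpha$ shows that one of the first two entries of $\Phi_\Lambda$ is at most $3\rho$.

Otherwise (14) forces $b_0\le\rho<q/2$. So some $l$ has $\rho\le\eta_l\le2\rho<q$. Then $(\alpha,\Delta)\in\mathcal A_l$, which gives $u_0\le2\bar u_l$. The third entry of $\Phi_\Lambda$ is therefore at most
$$\lambda_lu_0+b_0^2/\epsilon_l\le3\eta_l\le6\rho .$$

*Proof of Theorem 2(c).* Let $q$ be the minimum in the statement, and put $\theta=q/(C_1A)$. If $\theta\le b_0$, then (14) gives $r(\alpha,\Delta)\ge\theta/C_1$.

Otherwise take $\alpha_0=1$ and $\gamma=\min\{\theta/2,u_0/10\}$. Then (12) holds and the null pair has identical sources. Using $q\le b_0^2/s_0$ and $q^2\le b_0^2u_0/s_0$,
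$$\frac{\gamma\omega}{C_0}=\min\Big\{\frac{b_0^2}{2C_0\theta},\ \frac{u_0b_0^2}{10C_0\theta^2}\Big\}\ge As_0 .$$
So Lemma 3 gives $r(\alpha,\Delta)\ge\theta/8$. ∎

*Proof of Corollary 3.* Regard the learner as ignoring a supervised sample of any size $n\ge\ln N$. Take $\alpha_0=\alpha=0$, $\theta=\min\{\frac1{10},K\ln N/(C_1B)\}$ and $\gamma=\theta/2$.

The assumption on $B$ gives $\theta\ge b_0/10\ge C_1B/T$. Also $b_0^2/\theta\ge C_1B/T$. Together these give $\gamma\omega/C_0\ge10B/T$, so Markov's inequality verifies the hypothesis of Lemma 3. On some planted pair, the expected cumulative regret is then at least $T\theta/40$. ∎

**Lemma 3.** Assume (12). Suppose a learner has $\mathrm{Reg}\le\gamma\omega/C_0$ with probability at least $0.9$ on the null pair. Then on some planted pair it has $\mathrm{Reg}\ge\theta/8$ with probability at least $0.2$.

*Proof.* Unless stated otherwise, probabilities and expectations refer to the null pair.

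*A rarely played action.* Let $W_a=\sum_t\mathbb P(a_t=a\mid\mathcal F_{t-1})$. This is the same function of the history under every pair, because the context distribution never changes. On the null pair, $\mathrm{Reg}=\frac\gamma T\sum_{a<K}W_a$.

Let $\mathcal G$ be the event in the hypothesis. By averaging, some $a<K$ has $\mathbb E[W_aI(\mathcal G)]\le2T\omega/(C_0K)$. Fix this $a$ and put $w=20T\omega/(C_0K)$. Markov's inequality gives $\mathbb P(W_a\le w)\ge0.8$.

Count the plays of $a$ in rounds where the running sum defining $W_a$, including that round, is at most $w$. This running sum is predictable, so the count has mean at most $w$. By Markov's inequality again, the event
$$\mathcal E=\{W_a\le w,\ \text{and }a\text{ is played at most }10w\text{ times}\}$$
has probability at least $0.7$.

Under the planted pair $(a,i)$, action $a$ has conditional mean cost at least $\frac12-(\theta-\gamma)$, and all other actions have conditional mean cost at least $\frac12$. Also $L(\pi^*)=\frac12-\frac12(\theta-\gamma)$. Since $w\le T/4$, on $\mathcal E$ we have
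$$\mathrm{Reg}\ge(\theta-\gamma)\Big(\frac12-\frac{W_a}T\Big)\ge\frac\theta8 .$$
It remains to show that $\mathcal E$ has probability at least $0.2$ under the planted pair $(a,i)$ for some $i$.

*Likelihood ratios.* Put $p=\frac12+\gamma$. An observation of $c_t(a)$ has planted-to-null likelihood ratio $1+x_{t,i}\zeta_t$, where
$$\zeta_t=-\theta\,\frac{c_t(a)-p}{p(1-p)}.$$
The variable $\zeta_t$ is independent of $(\mathcal F_{t-1},x_t,a_t)$. It has mean zero and variance $\sigma^2\le5\theta^2$.

The likelihood ratio $Z_{0,i}$ of the supervised sample is a product of $n$ such factors, with $\gamma',\theta'$ in place of $\gamma,\theta$. Hence $\mathbb EZ_{0,i}Z_{0,i'}=1$ for $i\ne i'$, and $\mathbb EZ_{0,i}^2\le\exp(5n\theta'^2)=N^{1/5}$.

Let $\xi_t$ indicate that round $t$ is one of the first $\lfloor10w\rfloor$ plays of $a$. Define the martingales
$$Z_{t,i}=Z_{t-1,i}(1+\xi_tx_{t,i}\zeta_t),\qquad\bar Z_t=\frac1k\sum_iZ_{t,i}.$$
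On $\mathcal E$, the variable $Z_{T,i}$ is the likelihood ratio of the whole history.

The process $Z_{t,i}^2(1+\sigma^2)^{-(\xi_1+\dots+\xi_t)}$ is also a martingale, and $10w\sigma^2\le50w\theta^2\le\frac15\ln N$. Therefore
$$\mathbb EZ_{t,i}^2\le\sqrt N\quad\text{for all }t,\qquad\sigma^2\sum_t\mathbb E[\xi_tZ_{t-1,i}^2]=\mathbb EZ_{T,i}^2-\mathbb EZ_{0,i}^2\le\sqrt N.\tag{16}$$

*Selecting contexts gains only a logarithm.* Put $Y_t=\sum_iZ_{t-1,i}x_{t,i}$ and $B_t=\sum_iZ_{t-1,i}^2$. Martingale increments are orthogonal, so
$$\operatorname{Var}\bar Z_T=\operatorname{Var}\bar Z_0+\frac{\sigma^2}{k^2}\sum_t\mathbb E[\xi_tY_t^2].$$
An improper learner can correlate $\xi_t$ with $Y_t$, since it sees $x_t$ before acting. However, Hoeffding's inequality gives $\mathbb P(Y_t^2>2B_ty\mid\mathcal F_{t-1})\le2\exp(-y)$. Integrating over $y\ge\ln T$ gives
$$\mathbb E\big[(Y_t^2-2B_t\ln T)_+\big]\le\frac{4\,\mathbb EB_t}{T}.$$
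However $\xi_t$ is chosen, it follows that
$$\mathbb E[\xi_tY_t^2]\le2\ln T\;\mathbb E[\xi_tB_t]+\frac{4\,\mathbb EB_t}{T}.$$
Now use (16), $4\sigma^2\le1$, and $k\ge N/(2K)\ge2\sqrt N\ln(3T)$:
$$\operatorname{Var}\bar Z_T\le\frac{\sqrt N}k\big(1+2\ln T+4\sigma^2\big)\le1 .$$
Since $\mathbb E\bar Z_T=1$, the average over $i$ of the planted probabilities of $\mathcal E$ is
$$\mathbb E[\bar Z_TI(\mathcal E)]\ge0.7-\tfrac12\mathbb E|\bar Z_T-1|\ge0.2 .\qquad∎$$

## C Proof of Theorem 3

Lemma 1 and inequalities (6)–(8) do not depend on the rule in step 3, so they apply to Algorithm 2. Here there is one pair, with $\lambda=b/s$, $\kappa=1$ and $h_e=2^{-e}$.

On the event of Lemma 1, $|S(\pi)-R^s(\pi)|\le s$ for all $\pi$. In particular $S(\pi^s)\le s$ and $R^s(\hat\pi)\le s$. Similarity gives
$$R(\pi^s)\le\Delta,\qquad\alpha R^s(\pi)\le R(\pi)+\Delta\quad\text{for all }\pi.$$

Let $e\ge1$. Step 4 gives $\lambda S(\pi)\le64g_e(\pi)$, and the default has $S(\bar\pi_e)\le2s$. By (8),
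$$R^s(P_e)\le s+S(P_e)\le3s+128\cdot2^{-e}s/b .$$
This bound also holds for $e=0$. By (4), $\mathrm{Reg}^s\le387s$.

For the other bound, (6) at $\pi^s$ gives $z\le128\cdot2^{-e}+\frac43\Delta+\frac13b$. If $\tilde\pi_{e-1}$ is rejected, then $R^s(\hat\pi)\le s<R^s(\tilde\pi_{e-1})$. So in either case
$$\alpha R^s(\bar\pi_e)\le\alpha R^s(\tilde\pi_{e-1})\le z+\Delta .$$
By (7), every $\pi$ has $\alpha R^s(\pi)\le64g_e(\pi)+z+\Delta$. Then (8) gives
$$\alpha R^s(P_e)\le256\cdot2^{-e}+\tfrac73\Delta+\tfrac13b .$$
For $e=0$ this follows from $\alpha R^s\le1+\Delta$. By (4), $\alpha\,\mathrm{Reg}^s\le769b+3\Delta$. ∎
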